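# A Multilevel Scheme of Nearly Optimal Complexity for Poisson Control Problems with Both Control and State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic multilevel scheme is presented for linear-quadratic optimal control of the Poisson equation on the unit cube in $\mathbf R^d$, $d\ge2$, with pointwise bounds on both the control and the state. Consider any feasible finite difference problem with bounded data, mesh size $h$, and $N$ grid points. The scheme reaches accuracy $h^2$ in the cost and, in the maximum norm, in the state constraints with $N(\log N)^{O(1)}$ operations in exact arithmetic. This bound is uniform for small weights of the control cost, including weight zero, and requires neither a Slater point nor an assumption on the active sets. For constant control bounds and $C^2$ data, the continuous problem is thereby solved to accuracy $\varepsilon$ with $\varepsilon^{-d/2}$ operations, up to logarithms. No deterministic method that samples the data achieves a smaller exponent. The discrete result also holds for Neumann boundary control.

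**Keywords:** control and state constraints, finite differences, multilevel methods, computational complexity

**AMS Subject Classification:** 49M25, 65N06, 65N55, 65Y20, 90C51

## 1. Introduction

The aim of a full multigrid method is to solve a problem to the accuracy of its discretization with work proportional to the number of unknowns. For unconstrained elliptic control problems, multigrid convergence is well understood, also for small weights $\nu$ of the control cost [5, 17]. Borzì and Kunisch [4] proposed a multigrid scheme for problems with control bounds that can be run with $\nu=0$. Its efficiency was shown by experiments, in which convergence became slower in the presence of chattering. Related smoothers for state constraints are given in [3].

Work estimates that hold regardless of the active set are harder to obtain. Global convergence rates are available for multigrid applied to second-order obstacle problems [2] and for two-level Schwarz methods applied to fourth-order ones [16]. Obstacle problems for graph Laplacians can be solved in nearly linear time [7]. All these results concern a coercive energy whose unknown is the constrained function.

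When both the control and the state are constrained, this structure is lost. The multipliers are measures [6], and the two active sets may overlap. Even for simpler problems, active set methods can need more iterations as the mesh is refined [15]. For accuracy $h^2$ on a planar grid, general-purpose methods give superlinear bounds. The first-order method of [18] for linear costs uses about $N$ Poisson solves, the standard interior point estimate is about $\sqrt N$ Newton steps, and the treewidth-based method of [9] uses about $N^2$ operations.

In this paper we show that, for the Poisson equation on a cube, full multigrid complexity is attainable up to logarithms with both constraints present. We assume only that the data are bounded and that the problem is feasible. Bang-bang, singular, and chattering controls are therefore included. To our knowledge, no nearly linear bound was known for this problem.

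The scheme follows an interior path on which the interactions between controls and multipliers are evaluated with delay. Each delayed interaction receives a damping term with an exponential stored energy. A single energy inequality then bounds the error in the maximum norm, the length of the path, and the number of updates. This inequality is the main new ingredient.

Several other ingredients have known sources. The expansion of the Green's function is of multipole or $\mathcal H^2$-matrix type [10, 11]. Partial updating goes back to [12], and centering by a hyperbolic cosine to [8]. An implicit representation of the central path on a tree is used in [9]. Evaluating parts of an operator at different rates is the idea of gradient sliding [13], and stabilizing a delayed coupling by making it passive is classical in control engineering [1].

In Section 2 we state the complexity result for the continuous problem and prove its lower bound. Section 3 contains the result for finite differences and the required accuracy estimates. In Section 4 the discrete problem is written as a saddle point problem with multilevel structure. The scheme is formulated and its energy inequality proved in Section 5, and its work is estimated in Section 6. Boundary control is treated in Section 7, which is followed by conclusions.

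## 2. Optimal control problems with control and state constraints

Let $\Omega=(0,1)^d$ with $d\ge2$. We consider

$$
\begin{cases}
\min J(u)=\frac12\|y-z\|_{L^2(\Omega)}^2+\frac\nu2\|u\|_{L^2(\Omega)}^2,\\
-\Delta y=u+g\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\\
\underline u\le u\le\bar u,\qquad \underline y\le y\le\bar y .
\end{cases}\tag{1}
$$

A control is *admissible* if it satisfies the control bounds, and *feasible* if its state also satisfies the state bounds. If a feasible control exists, a minimizer $u^*$ exists by weak compactness. Write $J^*=J(u^*)$, and let $V(u)\ge0$ be the largest pointwise violation of the state bounds. An *$\varepsilon$-solution* is an admissible control with

$$J(u)\le J^*+\varepsilon,\qquad V(u)\le\varepsilon .\tag{2}$$

Throughout, $0<\varepsilon\le1$, and $M\ge1$ is a bound for the data. We count arithmetic operations, comparisons, and evaluations of elementary functions, all performed exactly. Constants $C$ depend only on $d$ and $M$. The notation $\tilde O$ omits such a constant and a power, depending only on $d$, of $\log(2/\varepsilon)$ or, for discrete problems, of $\log(N/\varepsilon)$.

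**Theorem 1.** *Consider the feasible problems (1) with $0\le\nu\le M$, constant control bounds in $[-M,M]$, and functions $z,g,\underline y,\bar y$ of norm at most $M$ in $C^2(\bar\Omega)$, accessible through point values.*

*(a) An $\varepsilon$-solution can be computed deterministically with $\tilde O(\varepsilon^{-d/2})$ operations and point values.*

*(b) For small $\varepsilon$, every deterministic algorithm that returns an $\varepsilon$-solution for all these problems uses at least $c\,\varepsilon^{-d/2}$ point values on one of them, where $c=c(d)>0$.*

Part (a) is proved in the next section.

**Proof of (b):** Take $\nu=0$, $z=1$, $g=0$, control bounds $\pm1$, $\underline y=-1$, and $\bar y=0$. Then $J^*=1/2$. Let $y$ be the state of the returned control. By (2), $y\le\varepsilon$ and $\int y\ge-\varepsilon$.

Divide $\Omega$ into $k^d$ equal cubes, where $k=\lfloor c'\varepsilon^{-1/2}\rfloor$. If $c'$ is small, each cube $Q$ supports a smooth function $\bar y_Q\le0$ with $\|\bar y_Q\|_{C^2}\le1$ and $|\Delta\bar y_Q|\le1$ that equals $-2^{d+3}\varepsilon$ on the concentric cube of half the side. The problem with upper bound $\bar y_Q$ is feasible, since $\bar y_Q$ is the state of an admissible control.

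If the interior of $Q$ is not sampled, the algorithm returns the same control for this problem, and so $y\le\bar y_Q+\varepsilon$. With fewer than $k^d/2$ samples this holds for at least half of the cubes. Then $\int y\le\varepsilon-4\varepsilon$, a contradiction. □

## 3. Finite difference approximation

Let $h=2^{-L}\le1/4$. Denote by $\Omega_h$ the set of the $N$ interior grid points and by $\Delta_h=\sum_j\partial^h_{jj}$ the $(2d+1)$-point Laplacian with zero boundary values. For any observation set $O_h\subset\Omega_h$, consider

$$
\begin{cases}
\min J_h(u)=\frac{h^d}2\sum_{O_h}(y-z)^2+\frac{\nu h^d}2\sum_{\Omega_h}u^2,\\
-\Delta_hy=u+g,\qquad \underline u\le u\le\bar u,\qquad\underline y\le y\le\bar y\quad\text{in }\Omega_h .
\end{cases}\tag{3}
$$

Here all data are arbitrary grid functions. The choice $\underline u=\bar u=0$ outside a subset restricts the control to that subset. A state bound may be omitted at any point. We define $J_h^*$, $V_h$, and $\varepsilon$-solutions as before.

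**Theorem 2.** *Suppose that (3) is feasible, that $0\le\nu\le M$, and that $z,g,\underline u,\bar u$ and the imposed state bounds have modulus at most $M$. Then an $\varepsilon$-solution can be computed deterministically with*

$$\tilde O\big(N+h^{2-d}/\varepsilon\big)$$

*operations. For $\varepsilon=h^2$ this is $N(\log N)^{O(1)}$.*

A Slater point turns (2) into an error estimate. Suppose that the state of an admissible $u^\circ$ satisfies its bounds with margin $\lambda\in(0,1]$, and let $u$ be an $\varepsilon$-solution. Then $(\lambda u+\varepsilon u^\circ)/(\lambda+\varepsilon)$ is feasible and has cost at most $J_h^*+C\varepsilon/\lambda$. Expanding $J_h$ at a minimizer $u_h^*$ gives

$$h^d\sum_{O_h}(y-y_h^*)^2+\nu h^d\sum_{\Omega_h}(u-u_h^*)^2\le C\varepsilon/\lambda .$$

For fixed $\nu,\lambda>0$ and $\varepsilon=h^2$, the control error is thus $O(h)$. This is no larger than the finite element error bounds in [14].

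We now relate (3) to (1). Let $G$ and $G_h$ be the inverses of $-\Delta$ and $-\Delta_h$. Both have maximum norm at most $1/8$. Let $I_h$ be multilinear interpolation, with nodal basis $\phi_x$, and put

$$\tilde R_hf(x)=\frac{\int_\Omega f\phi_x}{\int_\Omega\phi_x},\qquad \varepsilon_h=h^2\log^2(1/h).$$

**Lemma 1.** *For $f\in L^\infty(\Omega)$ and for every function $f_h$ on the grid, boundary points included,*

$$\|Gf-I_hG_h\tilde R_hf\|_\infty\le C\varepsilon_h\|f\|_\infty,\qquad \|G_h(\tilde R_hI_hf_h-f_h)\|_\infty\le C\varepsilon_h\|f_h\|_\infty .$$

**Proof:** Extend $f$ and $y=Gf$ oddly and with period 2 in each variable. In the maximum norm, the heat semigroups satisfy

$$\|\partial_i\partial_je^{t\Delta}\|\le C/t,\qquad\|\partial^h_{jj}e^{t\Delta_h}\|\le C/(t+h^2).$$

For the second bound, note that the one-dimensional lattice heat kernel is unimodal with maximum at most $Ct^{-1/2}$. Its difference quotient therefore has discrete $L^1$ norm at most $Ct^{-1/2}$, and this estimate is applied twice at time $t/2$.

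Split $G=\int_0^\infty e^{t\Delta}dt$ at $t=h^2$ and $t=1$, noting that the last part is $e^\Delta G$. Do the same for $G_h$. This gives

$$y=y_1+y_2,\qquad\|y_1\|_\infty\le h^2\|f\|_\infty,\qquad\|y_2\|_{C^2}\le C\log(1/h)\|f\|_\infty,\tag{4}$$

and $\|G_h\partial_{jj}^h\|\le C\log(1/h)$ on odd periodic grid functions.

Let $E_j$ denote averaging against the hat function in all directions except the $j$-th. At grid points $\tilde R_h\partial_j^2y=\partial^h_{jj}E_jy$, whence

$$y-G_h\tilde R_hf=-\sum_jG_h\partial^h_{jj}(y-E_jy).$$

By (4), both $y-E_jy$ and $y-I_hy$ are bounded by $Ch^2\log(1/h)\|f\|_\infty$. The first claim follows.

If $f_h$ vanishes on the boundary, then $\tilde R_hI_hf_h=\prod_j(1+h^2\partial_{jj}^h/6)f_h$, and the bound for $G_h\partial^h_{jj}$ gives the second claim. Boundary values add a term of modulus at most $\|f_h\|_\infty$, supported next to the boundary. By comparison with a constant, its image under $G_h$ is bounded by $h^2\|f_h\|_\infty$. □

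**Proof of Theorem 1(a), given Theorem 2:** In (3) take $O_h=\Omega_h$ and the point values of the data, and relax the state bounds by $C\varepsilon_h$. We have $|g-\tilde R_hg|\le Ch^2$ on $\Omega_h$. By Lemma 1, the discrete state of $\tilde R_hu^*$ is therefore within $C\varepsilon_h$ of the optimal state, and $\tilde R_hu^*$ is feasible.

Compute an $\varepsilon_h$-solution $u_h$ with $\tilde O(h^{-d})$ operations. At boundary points, give $u_h$ the value $u_0$ of least modulus in $[\underline u,\bar u]$. Then $u=I_hu_h$ is admissible, and by Lemma 1 its state is within $C\varepsilon_h$ of the interpolated discrete state. Feasibility of (1) implies $\underline y\le0\le\bar y$ on $\partial\Omega$. Since these bounds are $C^2$, it follows that $V(u)\le C\varepsilon_h$.

By (4), the trapezoidal rule integrates $(y-z)^2$ with error $O(\varepsilon_h)$ for the state $y$ of any admissible control. The boundary part of this rule does not depend on the control. With $c_h=u_0^2\sum_{x\in\partial\Omega}\int_\Omega\phi_x$, Jensen's inequality gives

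$$\|u\|^2_{L^2}\le h^d\sum_{\Omega_h}u_h^2+c_h,\qquad h^d\sum_{\Omega_h}(\tilde R_hu^*)^2+c_h\le\|u^*\|_{L^2}^2 .$$

Together with $J_h(u_h)\le J_h(\tilde R_hu^*)+\varepsilon_h$, these estimates yield $J(u)\le J^*+C\varepsilon_h$. Choose the largest $h$ with $C\varepsilon_h\le\varepsilon$. □

## 4. A saddle point problem with multilevel structure

Let $I$ be the disjoint union of finite sets $I_1$ and $I_2$, with $|I_1|\ge1$, $|I_2|\ge2$, and $n=|I|$. Define

$$Z=\Big\{w=(v,\mu):\ v\in[0,1]^{I_1},\ \mu\in[0,1]^{I_2},\ \sum_i\mu_i=1\Big\}.$$

For numbers $D_i\ge0$ and $c_i$ and a matrix $K$, put

$$\mathcal L(v,\mu)=\sum_{I_1}\big(\tfrac12D_iv_i^2+c_iv_i\big)+\mu^TKv-\sum_{I_2}\big(\tfrac12D_i\mu_i^2+c_i\mu_i\big),\qquad\Phi(v)=\max_\mu\mathcal L(v,\mu).\tag{5}$$

A *multilevel expansion* of $K$, of order $q\ge2$ and weight $\kappa$, consists of the following data.

1. A rooted tree with at most $q$ levels and at most $q$ children per node, whose leaves are the elements of $I$. We write $I_P$ for the set of leaves below a node $P$.

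2. Linear moment maps $\Pi_P:\mathbf R^{I_P}\to\mathbf R^q$. They are given explicitly at the leaves. Elsewhere $\Pi_Pw=\sum_{P'}T_{P'}\Pi_{P'}w$, where $P'$ runs over the children of $P$ and the $T_{P'}$ are given matrices. A vector is *attached* to $P$ if it is given in the form $\Pi_P^T\varphi$, extended by zero. The indicator $\chi$ of $I_2$ is attached to the root.

3. A representation
$$K=\sum_{e\in E}\kappa_eb_ea_e^T,\qquad\kappa_e>0,\qquad\sum_e\kappa_e\le\kappa .$$
Here $a_e$ is supported in $I_1$ with $\|a_e\|_1\le1$, and $b_e$ is supported in $I_2$ with $\|b_e\|_\infty\le1$. Each of these vectors is attached to some node, and no node carries more than $q$ of them.

We call the elements of $E$ *links*. The two vectors of a link may be attached to different nodes. Note that $|E|\le q^2n$.

**Theorem 3.** *Given such an expansion, a point $v\in[0,1]^{I_1}$ with $\Phi(v)\le\min\Phi+\varepsilon$ can be computed deterministically with*

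$$(n+\kappa/\varepsilon)\,(q\log B)^{O(1)}$$

*operations, where $B=\big(n+\kappa+\sum_i(D_i+|c_i|)\big)/\varepsilon$.*

This theorem is proved in Sections 5 and 6. To apply it, we expand the kernel defined by $G_hf(x)=h^d\sum_{x'}G_h(x,x')f(x')$.

For $0\le k\le L$, consider the half-open dyadic cubes $Q$ of side $H_k=2^{-k}$, with lowest corner $x_Q$. For a multi-index $\alpha$, let $\pi_{Q,\alpha}(x)=((x-x_Q)/H_k)^\alpha$ on $Q$, and let it be zero elsewhere.

**Lemma 2.** *Let $\ell=\lceil C\log(2/\varepsilon)\rceil$ with $C$ sufficiently large. With $\tilde O(N)$ operations one can compute numbers $g_{QQ'\alpha\alpha'}$, of modulus at most $CH_k^{2-d}$ on level $k$, such that*

$$\tilde G(x,x')=\sum g_{QQ'\alpha\alpha'}\,\pi_{Q,\alpha}(x)\,\pi_{Q',\alpha'}(x')$$

*satisfies $\max_xh^d\sum_{x'}|G_h(x,x')-\tilde G(x,x')|\le\varepsilon$. The sum runs over all levels $k$, all pairs of cubes of level $k$ at distance at most $\ell H_k$, and $\alpha,\alpha'\in\{0,\dots,\ell\}^d$.*

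**Proof:** Split $G_h=\int_0^\infty e^{t\Delta_h}dt$ into parts $G^{(k)}$ over the intervals

$$\mathcal T_0=[1,\infty),\qquad\mathcal T_k=[H_k^2,4H_k^2)\quad(0<k<L),\qquad\mathcal T_L=[0,4h^2).$$

Let $R$ range over the $2^d$ changes of sign of the coordinates. By reflection,

$$G^{(k)}(x,x')=\sum_R\det R\;g_k(x-Rx'),\qquad g_k(x)=2^{-d}\sum_{j\ne0}\cos(\pi j\cdot x)\int_{\mathcal T_k}e^{-t\lambda_j}dt.\tag{6}$$

Here $j\in\mathbf Z^d$ with $-1/h<j_i\le1/h$, and $\lambda_j=4h^{-2}\sum_i\sin^2(\pi j_ih/2)\ge4|j|^2$.

The integral in (6) is at most $CH_k^2\exp(-4H_k^2|j|^2)$. Hence (6) defines an entire function that is bounded by $CH_k^{2-d}$ on the complex polydisc of radius $2H_k$ around $(x_Q,x_{Q'})$. In the scaled variables, its Taylor coefficients are at most $CH_k^{2-d}2^{-|\alpha|-|\alpha'|}$. We take these as $g_{QQ'\alpha\alpha'}$. The truncation error on $Q\times Q'$ is at most $CH_k^{2-d}2^{-\ell}$.

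The Dirichlet heat kernel is nonnegative and is dominated by the kernel of the free lattice walk $X_t$. For $t\le4H_k^2$, each coordinate of this walk satisfies

$$\mathbb E\exp(\pm X_{t,i}/H_k)=\exp\big(2th^{-2}(\cosh(h/H_k)-1)\big)\le C.$$

Measuring distances in the maximum norm, we see that the omitted pairs of level $k$ contribute at most $CH_k^2e^{-\ell}$ to a row sum. The total error is therefore at most $C\ell^d2^{-\ell}\le\varepsilon$.

The coefficients involve only derivatives of $g_k$ at the lattice points $x_Q-Rx_{Q'}$. One fast Fourier transform for each level and each derivative computes them. □

**Proof of Theorem 2, given Theorem 3:** Write $u=\underline u+(\bar u-\underline u)v$ with $v\in[0,1]^{\Omega_h}$. Then $y=y^0+Sv$, where $y^0$ is the state of $\underline u$ and $S=G_h\operatorname{diag}(\bar u-\underline u)$. Fix $C_M\ge1$ such that $0\le Sv\le C_M$ and $|J_h(u)-J_h^*|\le C_M$ for all admissible $u$. Put $\varepsilon'=\varepsilon/2$.

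For $\omega\in[\varepsilon'/C_M,1]$, consider

$$\omega J_h(u)-\sum_{O_h}\frac{(\lambda^0-\omega h^dSv)^2}{2\omega h^d}+\sum\lambda^+(y-\bar y)+\sum\lambda^-(\underline y-y).\tag{7}$$

The nonnegative variables $\lambda^0,\lambda^+,\lambda^-$, together with two dummy variables, have total mass $C_M+1$. The terms quadratic in $Sv$ cancel. Thus, with $\mu=\lambda/(C_M+1)$, expression (7) has the form (5) up to an additive constant, which we include in $\Phi$. Each row of $K$ is zero or $\pm(C_M+1)$ times a row of $S$. The other coefficients are obtained by two fast Poisson solves and are polynomially bounded in $N/\varepsilon$.

Choose $\lambda^0=\omega h^dSv$, put unit mass on a most violated constraint if there is one, and put the remaining mass on a dummy variable. This shows $\Phi\ge\omega J_h+V_h$. For feasible controls, (7) is at most $\omega J_h$. Consequently, an $\varepsilon'$-minimizer of $\Phi$ gives a control $u_\omega$ with

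$$\omega\,(J_h(u_\omega)-J_h^*)+V_h(u_\omega)\le\varepsilon'.\tag{8}$$

To find one, replace $G_h$ in $K$ by $\tilde G$, with an accuracy that changes $\mathcal L$ by at most $\varepsilon'/4$. Use the tree of dyadic cubes that meet $\Omega_h$. Each variable is a child of its finest cube, and the dummy variables are children of the root.

Every nonzero term of $\tilde G$ gives a link. The vector $b_e$ has entries $\pi_{Q,\alpha}$ for $\lambda^0$ and $\lambda^+$, and $-\pi_{Q,\alpha}$ for $\lambda^-$. Further,

$$a_e=\pm\frac{h^d}{H_k^d}\,\frac{\bar u-\underline u}{2M}\,\pi_{Q',\alpha'},\qquad\kappa_e\le CH_k^2 .$$

The moments of a cube are the scalar products with the vectors of these two types for all multi-indices, together with the mass of $\mu$ below that cube. They are nested by the binomial theorem. We obtain

$$n\le4N+2,\qquad q=\tilde O(1),\qquad\kappa=\tilde O\Big(\sum_kH_k^{-d}H_k^2\Big)=\tilde O(h^{2-d}).$$

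Theorem 3, applied with accuracy $\varepsilon'/2$, computes $u_\omega$ within the asserted bound.

It remains to choose $\omega$. If $V_h(u_1)\le\varepsilon$, then $u_1$ is an $\varepsilon$-solution by (8). Otherwise, note that (8) gives $V_h(u_\omega)\le\varepsilon$ for $\omega=\varepsilon'/C_M$. With $O(\log(2C_M/\varepsilon))$ bisection steps we find $\omega_1<\omega_2\le\omega_1+\varepsilon'/C_M$ such that

$$V_h(u_{\omega_1})\le\varepsilon<V_h(u_{\omega_2}).$$

By (8), both controls satisfy $\omega_2(J_h-J_h^*)+V_h\le\varepsilon$. Take the convex weights for which the two values of $V_h$ average to $\varepsilon$. By convexity, the corresponding combination of the controls has $V_h\le\varepsilon$ and $J_h\le J_h^*$. □

## 5. The multilevel method

We turn to the proof of Theorem 3. Put $n_\varepsilon=n+\kappa/\varepsilon$ and

$$\Lambda=C_1q^2\log(qn_\varepsilon),\qquad\gamma=C_2\log(qn_\varepsilon),\qquad\eta=c_0/\gamma,\qquad\beta_{\max}=4\Lambda/\varepsilon .$$

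The constants are absolute: $c_0$ is small, $C_1$ is large, and $C_2$ is large in terms of $C_1$. Define also

$$\Gamma=n+|E|+\beta_{\max}\kappa,\qquad\rho_e=(1+\beta_{\max}\kappa_e)/\Gamma .$$

Then $\Gamma\le4\Lambda n_\varepsilon$ and $\sum_e\rho_e\le1$.

The monotone operator associated with (5) is

$$F(w)=(\nabla_v\mathcal L,-\nabla_\mu\mathcal L)=Dw+c+(K^T\mu,-Kv).$$

We measure residuals by $\|o\|_*=\|o|_{I_1}\|_1+\|o|_{I_2}\|_\infty$, so that $|o\cdot(w-w')|\le2\|o\|_*$ for $w,w'\in Z$.

For scalars $0<w<1$ and $s\in\mathbf R$, set

$$\delta=w(1-w),\qquad\sigma=\delta s-2w+1,\qquad A=1-2\delta+(2w-1)\sigma .$$

The equation $\sigma=0$ says that $s$ is the derivative of the logarithmic barrier of $(0,1)$. Along any path,

$$\dot\sigma=\delta\dot s-A\dot w/\delta.\tag{9}$$

If $|\sigma|\le1$, then $-2/w\le s\le2/(1-w)$, and hence

$$s\,(w'-w)\le2\quad\text{for all }w'\in[0,1].\tag{10}$$

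We call $w\in Z\cap(0,1)^I$ *$\beta$-central* if there are $s\in\mathbf R^I$ and $\theta\in\mathbf R$ with

$$|\sigma(w_i,s_i)|\le\tfrac18\quad(i\in I),\qquad\|\beta F(w)+s/\Gamma+\theta\chi\|_*\le\Lambda.\tag{11}$$

**Lemma 3.** *(a) If $w=(v,\mu)$ is $\beta$-central, then $\Phi(v)\le\min\Phi+4\Lambda/\beta$.*

*(b) Let $w^0$ be $\beta/2$-central. Define $s^0$ by $\sigma(w_i^0,s_i^0)=0$, and put $f=\beta F(w^0)+s^0/\Gamma$. Then*

$$f\cdot(w^0-w)\le6\Lambda\quad\text{for all }w\in Z.$$

**Proof:** By (10) and (11), $\beta F(w)\cdot(w-w')\le2\Lambda+2n/\Gamma\le4\Lambda$ for all $w'\in Z$. Since $\mathcal L$ is convex-concave, $\mathcal L(v,\mu')-\mathcal L(v',\mu)\le F(w)\cdot(w-w')$. This proves (a).

For (b), let $s$ and $\theta$ be as in (11) for $w^0$ and $\beta/2$, and let $o$ be the residual there. Then

$$f=2o-(2s-s^0)/\Gamma-2\theta\chi .$$

Since $\sigma$ is affine in $s$, we have $|\sigma(w_i^0,2s_i-s_i^0)|\le1/4$. Thus (10) gives $f\cdot(w^0-w)\le4\Lambda+2$. □

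A *stage* of the method leads from a $\beta/2$-central point $w^0$ to a $\beta$-central point, where $\beta\le\beta_{\max}$. For $r\in\mathbf R^2$ write

$$r^\perp=(r_2,-r_1),\qquad W(r)=\cosh r_1+\cosh r_2-2 .$$

For each link put

$$k_e=\beta\kappa_e,\qquad B_er=\rho_er_1a_e+r_2b_e,\qquad\zeta_e=\rho_e^{-1}B_e^Tw=(a_e\cdot w,\ b_e\cdot w/\rho_e).$$

Then $k_e\le\Gamma\rho_e$ and $\beta(K^T\mu,-Kv)=\sum_ek_eB_e\zeta_e^\perp$.

The stage follows a continuous, piecewise linear path $(w,s,r,\theta)(t)$, $0\le t\le1$. It starts at $(w^0,s^0,0,0)$ and satisfies

$$\beta F(w)+s/\Gamma+\sum_eB_er_e+\theta\chi=(1-t)f,\qquad\chi\cdot w=1.\tag{12}$$

The vector $r_e\in\mathbf R^2$ is the error committed on the link $e$.

Every variable and every link keeps the values it had at its last *refresh*. These are marked by a hat, and all are refreshed at $t=0$. Put $\psi_i=\sinh\gamma\hat\sigma_i$ and $p_e=\nabla W(\hat r_e)$. The deviations from the frozen values are

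$$m_i=\Big(\frac{w_i-\hat w_i}{\hat\delta_i},\ \hat\delta_i(s_i-\hat s_i)\Big),\qquad m_e=k_e\big(\zeta_e-\hat\zeta_e-(t-\hat t_e)p_e\big).$$

We call their components *monitors*. The vector of all their derivatives between refreshes is denoted by $\dot m$, and $|\cdot|$ is the Euclidean norm. The path is defined by (12) and the local laws

$$\hat\delta_i\dot s_i=\hat A_i\dot w_i/\hat\delta_i-\psi_i,\qquad r_e=\hat r_e+m_e-m_e^\perp.\tag{13}$$

When (12) is differentiated and (13) is inserted, the terms $\dot\zeta_e^\perp$ cancel. What remains is

$$H\dot w+l+\dot\theta\chi=0,\qquad\chi\cdot\dot w=0,\tag{14}$$

where

$$
\begin{aligned}
H&=\operatorname{diag}\Big(\beta D_i+\frac{\hat A_i}{\Gamma\hat\delta_i^2}\Big)+\sum_ek_e\big(\rho_ea_ea_e^T+\rho_e^{-1}b_eb_e^T\big),\\
l&=f-\Big(\frac{\psi_i}{\Gamma\hat\delta_i}\Big)_{i\in I}-\sum_ek_eB_e(p_e-p_e^\perp).
\end{aligned}
$$

If $|\hat\sigma_i|\le1/8$, then $3/8\le\hat A_i\le9/8$. In that case $H$ is positive definite, and (14) determines a velocity that is constant until the next refresh. Notice that $H$ contains no product $b_ea_e^T$. The two ends of a link exchange information only when the link is refreshed.

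The refreshes must obey two rules.

**(R1)** Every monitor has modulus at most $\eta$ at all times.

**(R2)** A link is refreshed no later than its *deadline* $\hat t_e+\big(6k_e(1+W(\hat r_e))\big)^{-1}$.

The next lemma shows that the local laws dissipate energy. Put $U(\sigma)=3(\cosh\gamma\sigma-1)/\gamma$.

**Lemma 4.** *Assume (R1), (R2), and $|\hat\sigma_i|\le1/8$. Until the next refresh of the variable or link concerned,*

$$\dot s_i\dot w_i\ge\frac d{dt}U(\sigma_i)+\frac{|\dot m_i|^2}{32}-1,\tag{15}$$

$$\int_{\hat t_e}^t\dot r_e\cdot\dot\zeta_e\ge W(r_e(t))-W(\hat r_e)+\frac1{2k_e}\int_{\hat t_e}^t|\dot m_e|^2.\tag{16}$$

**Proof:** We omit the indices and put $\xi=\dot w/\hat\delta$. By (R1), $0<w<1$ and $\delta/\hat\delta=1+O(\eta)$. Since $|\hat\delta\hat s|\le9/8$, also $\sigma-\hat\sigma=O(\eta)$ and $A-\hat A=O(\eta)$. From (9) and (13) we obtain

$$\dot\sigma=-\psi+O(\eta)(|\xi|+|\psi|),\qquad\sinh\gamma\sigma=\psi+O(c_0)(1+|\psi|).$$

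Therefore

$$\frac d{dt}U(\sigma)=-3\psi^2+O(c_0)(1+\xi^2+\psi^2).$$

On the other hand, $\dot s\dot w=\hat A\xi^2-\psi\xi\ge\xi^2/4-2\psi^2$. For small $c_0$ it follows that

$$\dot s\dot w-\frac d{dt}U(\sigma)\ge\frac{\xi^2+\psi^2}8-1.$$

As $|\dot m|^2=\xi^2+(\hat A\xi-\psi)^2\le4(\xi^2+\psi^2)$, this proves (15).

For a link we have $\dot\zeta=p+\dot m/k$ and $\dot r=\dot m-\dot m^\perp$. Hence

$$\int_{\hat t}^t\dot r\cdot\dot\zeta=p\cdot(r-\hat r)+\frac1k\int_{\hat t}^t|\dot m|^2 .$$

The components of $r-\hat r$ have modulus at most $2\eta\le1$. Thus the Hessian of $W$ is bounded by $3(1+W(\hat r))$ on the segment from $\hat r$ to $r$. Moreover, $|r-\hat r|^2=2|m|^2\le2(t-\hat t)\int_{\hat t}^t|\dot m|^2$. Taylor's formula and (R2) give

$$W(r)-W(\hat r)-p\cdot(r-\hat r)\le3(1+W(\hat r))(t-\hat t)\int_{\hat t}^t|\dot m|^2\le\frac1{2k}\int_{\hat t}^t|\dot m|^2,$$

and (16) follows. □

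**Lemma 5.** *Suppose that (R1) and (R2) are obeyed up to a time $t\le1$, with finitely many refreshes. Then the path is well defined, remains in $Z\cap(0,1)^I$, and satisfies $|\sigma_i|\le1/8$ and*

$$\frac1\Gamma\sum_iU(\sigma_i(t))+\sum_e\rho_eW(r_e(t))+\frac1{32\Gamma}\int_0^t|\dot m|^2\le7\Lambda.\tag{17}$$

*If $t=1$, then $w(1)$ is $\beta$-central.*

**Proof:** We use induction over the refresh times. Assume that all frozen values so far satisfy $|\hat\sigma_i|\le1/8$, as they do initially. The path is then defined up to the next refresh, and it remains in $Z\cap(0,1)^I$ by (R1).

Differentiate (12) and multiply by $\dot w$. The skew-symmetric part of $F$ and the term containing $\chi$ vanish, so that

$$\beta\,\dot w^TD\dot w+\frac1\Gamma\sum_i\dot s_i\dot w_i+\sum_e\rho_e\,\dot r_e\cdot\dot\zeta_e=-f\cdot\dot w .$$

The integral of the right-hand side is $f\cdot(w^0-w(t))$, which is at most $6\Lambda$ by Lemma 3. On the left we apply Lemma 4. The terms $U$ and $W$ telescope, because $\sigma_i$ and $r_e$ are continuous and start at zero. Using $\rho_e/k_e\ge1/\Gamma$ and $n/\Gamma\le1$, we obtain (17).

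Since $\rho_e\ge1/\Gamma$, inequality (17) implies

$$\gamma|\sigma_i|\le\log(7\gamma\Lambda\Gamma),\qquad\|r_e\|_\infty\le\log(16\Lambda\Gamma).$$

Recall that $\Gamma\le4\Lambda n_\varepsilon$. For large $C_2$, the first bound gives $|\sigma_i|\le1/8$. This completes the induction.

At $t=1$, the residual in (11) is $-\sum_eB_er_e$. We have $\sum_e\rho_e\|a_e\|_1\le1$, and each index lies in the support of at most $q^2$ vectors $b_e$. The norm of the residual is therefore at most $(1+q^2)\log(16\Lambda\Gamma)$. For large $C_1$, this is at most $\Lambda$. □

## 6. Implementation and complexity

A refresh may change the velocity of every variable, so the path must be stored implicitly.

For a node $P$, let $H_P$ and $l_P$ consist of those terms of $H$ and $l$ that belong to the variables in $I_P$ or to link vectors attached in the subtree of $P$. An *input* for $P$ is a pair $(\varphi,\tau)\in\mathbf R^q\times\mathbf R$. Its *response* is the increment

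$$\Delta w=-H_P^{-1}(\Pi_P^T\varphi+\tau l_P).$$

Here $\tau$ is the elapsed time, and $\varphi$ represents the action of the ancestors of $P$.

We place the monitors of a variable at its leaf. The two monitors of a link are placed at the nodes of $a_e$ and $b_e$, respectively. The increment of a monitor placed at $P$ is then a linear function of $\Pi_P\Delta w$ and $\tau$, or of $\Delta w$ and $\tau$ at a leaf. Let $N_P(\varphi,\tau)$ be the Euclidean norm of the increments of all monitors in the subtree of $P$.

At every node we store the quadratic form $N_P^2$ and the linear map

$$(\varphi,\tau)\mapsto\Pi_P\Delta w=-R_P\varphi-\tau j_P,\qquad R_P=\Pi_PH_P^{-1}\Pi_P^T,\qquad j_P=\Pi_PH_P^{-1}l_P .$$

**Lemma 6.** *The data of a node can be computed from those of its children with $q^{O(1)}$ operations. At the same cost, an input for the node can be converted into equivalent inputs for its children and increments of its own monitors.*

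**Proof:** At a leaf there is a single scalar equation. At an inner node, the terms attached to $P$ itself have the form $\Pi_P^TY\Pi_P$ in $H_P$ and $\Pi_P^T\varphi_0$ in $l_P$, with $Y$ positive semidefinite. Put $X=\Pi_P\Delta w$. On a child $P'$, the increment $\Delta w$ is the response to

$$\big(T_{P'}^T(\varphi+YX+\tau\varphi_0),\ \tau\big).$$

With $R=\sum_{P'}T_{P'}R_{P'}T_{P'}^T$, summation over the children gives

$$(\mathrm{Id}+RY)X=-R(\varphi+\tau\varphi_0)-\tau\sum_{P'}T_{P'}j_{P'} .$$

This $q\times q$ system is nonsingular, since $R$ and $Y$ are positive semidefinite. It determines all required maps. Finally, $N_P^2$ is the sum of the forms of the children, evaluated at their inputs, and the squared increments of the monitors at $P$. □

Each node holds a pending input, called its *tag*, and each monitor holds a stored value. To *push* a node is to convert its tag by Lemma 6, add the results to the tags of its children and to its stored monitor values, and clear the tag. The true value of a monitor is always its stored value plus the contributions of the tags on its path to the root.

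To refresh a variable or a link, we push, from the root downwards, the one or two paths leading to its monitors. These monitors are then exact, and they give the new frozen values. We reset them to zero and recompute the node data upwards along the same paths. Data change only at nodes whose tag is zero, so all remaining tags keep their meaning. A refresh costs $q^{O(1)}$ operations.

Put $\eta_0=\eta/(q+2)$. The *size* of a node is $N_P$ evaluated at its tag. The size of a monitor is the modulus of its stored value.

**Multilevel stage**

1. Set $t=0$. Initialize the frozen values, deadlines, and node data, and clear all tags and monitors.
2. Find the root input $(\varphi,1)$ that represents (14). Thus $\Pi_{\rm root}^T\varphi=\dot\theta\chi$, where $\dot\theta$ is determined by the scalar equation $\chi\cdot\dot w=0$.
3. Let $\tau$ be the minimum of $\eta_0/N_{\rm root}(\varphi,1)$, the time to the next deadline, and $1-t$. Add $\tau(\varphi,1)$ to the root tag, and increase $t$ by $\tau$.
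4. Refresh the links whose deadline is $t$.
5. While some node or monitor has size greater than $\eta_0$, push that node or refresh the owner of that monitor.
6. If $t<1$, return to step 2. Otherwise push all nodes from the root downwards and read off $w(1)$.

The deadlines are kept in a heap. The candidates for step 5 are kept in a list, which is updated whenever a tag or a stored value changes.

**Lemma 7.** *The stage obeys (R1) and (R2), and terminates after $n_\varepsilon(q\log n_\varepsilon)^{O(1)}$ operations.*

**Proof:** Before step 3, all sizes are at most $\eta_0$. During that step, the size of the root is at most $2\eta_0$. Every monitor therefore has true modulus at most $(q+2)\eta_0=\eta$, which is (R1). Rule (R2) holds by construction. Consequently, Lemma 5 applies to every finite initial part of the run. Since $N_{\rm root}(\varphi,1)=|\dot m|$, it gives

$$\sum\tau N_{\rm root}(\varphi,1)=\int_0^t|\dot m|\le\sqrt{224\Lambda\Gamma},\tag{18}$$

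where the sum is over the executions of step 3.

We first count the deadlines that are reached. Between refreshes, $2+W(\hat r_e)\le3(2+W(r_e))$. An interval that starts at a refresh of $e$ and ends at its deadline therefore satisfies

$$1\le18k_e\int(2+W(r_e))\,dt.$$

Sum over all such intervals, and use $k_e\le\Gamma\rho_e$ and (17). This shows that step 4 performs at most $18\Gamma(2+7\Lambda)$ refreshes. By (18), at most $1+\sqrt{224\Lambda\Gamma}/\eta_0$ time steps end without a deadline being reached.

Next we count the operations in step 5. Regard each monitor as an additional child of its node. In this enlarged tree, let $n_P\ge1$ be the number of monitors in the subtree of $P$, and define

$$\Psi=\sum_P\big(q+1-\operatorname{depth}P\big)\sqrt{n_P}\ \operatorname{size}P .$$

Suppose that a node $P$ of size $S$ is pushed. Its children receive increments of sizes $S_{P'}$ with $\sum S_{P'}^2=S^2$. Since $\sum n_{P'}=n_P$, the Cauchy–Schwarz inequality gives

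$$\sum_{P'}\sqrt{n_{P'}}\,S_{P'}\le\sqrt{n_P}\,S.$$

By the triangle inequality, the push lowers $\Psi$ by at least $S$.

A refresh never increases $\Psi$. If it is caused by a monitor, it lowers $\Psi$ by at least $\eta_0$. Indeed, the same final tags and stored values result if that monitor is cleared before the pushes as well as after them. Thus every push or refresh selected in step 5 lowers $\Psi$ by at least $\eta_0$.

Only step 3 can increase $\Psi$. There are at most $2\Gamma$ monitors, so by (18) the total increase is at most $(q+1)\sqrt{2\Gamma}\sqrt{224\Lambda\Gamma}$. As $\Psi$ starts at zero and is nonnegative, step 5 selects $O(q^2\gamma\sqrt\Lambda\,\Gamma)$ pushes and refreshes.

These bounds hold for every finite initial part of the run, so the run terminates. Each time step, push, and refresh costs $q^{O(1)}+O(\log\Gamma)$ operations. The initial and final sweeps satisfy the same bound per node or link. The claim follows from $\Gamma\le4\Lambda n_\varepsilon$. □

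**Proof of Theorem 3:** Start with $v_i=1/2$ and $\mu_i=1/|I_2|$. The vector $s$ determined by $\sigma=0$ is then a multiple of $\chi$, and $\|F(w)\|_*\le2B$. This point is therefore $\beta$-central for every $\beta\le1/(2B)$. Choose the largest such $\beta$ of the form $2^{-j}\beta_{\max}$, so that $j=O(\log(qB))$.

By Lemmas 5 and 7, $j$ stages produce a $\beta_{\max}$-central point within the asserted number of operations. By Lemma 3, its first component minimizes $\Phi$ up to $4\Lambda/\beta_{\max}=\varepsilon$. □

The proofs of Theorems 1 and 2 are now complete.

Rule (R2) explains the relation to multigrid cycles. In the last stage for $\varepsilon=h^2$, a link on level $k$ has a basic update frequency of at most $\tilde O((H_k/h)^2)$. This corresponds to cycle index four, which gives equal work on all levels for $d=2$ and decreasing work on coarser levels for $d\ge3$. Links with a large error are visited more often, and (17) pays for these visits.

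## 7. Boundary control problems

Consider the state equation $-\Delta y+y=g$ in $\Omega$, with $\partial y/\partial n=u$ on $\partial\Omega$. We discretize it as in [4], by centered differences and elimination of the ghost points.

Let $\Delta_h$ now act on the even periodic extension of a function on the closed grid $\bar\Omega_h$. Let $\iota(x)$ be the number of faces of $\Omega$ containing $x$. For any $O_h\subset\bar\Omega_h$, the discrete problem is

$$
\begin{cases}
\min\ \frac{h^d}2\sum_{O_h}(y-z)^2+\frac{\nu h^{d-1}}2\sum_{\partial\Omega_h}u^2,\\
-\Delta_hy+y=g+2h^{-1}\iota u,\qquad\underline y\le y\le\bar y\quad\text{in }\bar\Omega_h,\\
\underline u\le u\le\bar u\quad\text{on }\partial\Omega_h .
\end{cases}\tag{19}
$$

**Theorem 4.** *If (19) is feasible and its data are bounded as in Theorem 2, then an $\varepsilon$-solution can be computed deterministically with $\tilde O(N+h^{2-d}/\varepsilon)$ operations.*

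**Proof:** We check the parts of Section 4 that depend on the state equation. The function $\phi=2d+\sum_j(x_j-\frac12)^2$ satisfies $-\Delta_h\phi+\phi\ge2h^{-1}\iota$. The maximum principle gives $0\le Sv\le C$. Hence the reduction (7) and the bisection apply, with a larger $C_M$.

In (6), replace $\det R$ by $1$ and $\lambda_j$ by $1+\lambda_j$, and include $j=0$. The resulting kernel represents $(-\Delta_h+1)^{-1}$ with trapezoidal weights in place of $h^d$. Its analytic bounds are unchanged. So is the bound for distant cubes, because reflection does not increase the displacement of the lattice walk. Points with a coordinate equal to 1 are assigned to the adjacent cube. Thus Lemma 2 holds for this kernel. We use it with accuracy $\varepsilon h/C$ to allow for the factor $h^{-1}$ in (19).

A cube of level $k$ contains at most $C(H_k/h)^{d-1}$ boundary points, each with source weight at most $Ch^{d-1}$. After normalization of $a_e$, this gives $\kappa_e\le CH_k$. Only $O(H_k^{1-d})$ cubes of level $k$ contain boundary points. Therefore

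$$\kappa=\tilde O\Big(\sum_kH_k^{2-d}\Big)=\tilde O(h^{2-d}),$$

and Theorem 3 applies as before. □

## 8. Conclusions

Feasible finite difference Poisson control problems on a cube, with bounded data and simultaneous control and state constraints, can be solved to accuracy $h^2$ with nearly linear work. This holds for distributed and boundary control and includes $\nu=0$. For distributed control with constant control bounds and $C^2$ data, the resulting complexity for the continuous problem is optimal, up to logarithms, among deterministic methods that sample the data.

These are complexity results in exact arithmetic. The logarithmic powers are large, and the scheme has not been tested numerically. Below the level $\varepsilon=h^2$, the work bound grows like $1/\varepsilon$, so no mesh-independent linear convergence rate is asserted. Extending the result to other domains and operators requires expansions analogous to the one in Lemma 2.
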